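# A short convergence proof for the cyclic coordinate-update fixed point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Xu proved that the cyclic coordinate-update algorithm, applied to a nonexpansive mapping with a fixed point on a finite product of real Hilbert spaces, converges weakly to a fixed point if the nonnegative stepsizes satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^3<\infty$. We give a short, self-contained proof of this theorem. It treats a full cycle as one Krasnoselskii-Mann step whose error is controlled by the length of that same step.

*2010 Mathematics Subject Classification.* 47H09, 47J25, 65K10.

*Key words and phrases.* Nonexpansive mapping, Krasnoselskii-Mann algorithm, cyclic coordinate-update, weak convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$. We put $S=I-T$ and seek a solution of

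$$Sx=0. \tag{1.1}$$

The solution set $\operatorname{zer}(S)=\operatorname{Fix}(T)$ is assumed to be nonempty. The classical method for (1.1) is the Krasnoselskii-Mann algorithm (KM)

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kTx^k, \tag{1.2}$$

which converges weakly to a solution if $\alpha_k\in[0,1]$ and $\sum_k\alpha_k(1-\alpha_k)=\infty$ (see [6]).

Suppose now that $H$ is a product of Hilbert spaces,

$$H=H_1\times\cdots\times H_m,\qquad \|x\|^2=\sum_{j=1}^m\|x_j\|^2. \tag{1.3}$$

Chow, Wu and Yin [2] introduced a version of KM that updates the blocks one after another, and proved its weak convergence for $\alpha_k=1/\sqrt k$. Peng and Xu [5, Theorem 3.3] extended this to all nonnegative stepsizes satisfying

$$(\alpha1)\ \ \sum_k\alpha_k=\infty;\qquad\qquad(\alpha2)\ \ \sum_k\alpha_k^3<\infty.$$

Their proof, the only earlier one known to us in this generality, has two technical ingredients. The first is an estimate for the difference between the cyclic operator and the KM operator, obtained by telescoping compositions of Lipschitz mappings [2, Lemma 3.1]. The second is a lemma on slowly varying real sequences [5, Lemma 3.4], which is needed to show that $Sx^k\to0$.

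The aim of this note is to prove the theorem of Peng and Xu without either ingredient. We measure all errors by the displacement that a cycle actually produces, instead of by $\|Sx^k\|$. The first ingredient then reduces to the orthogonality of the blocks. The second becomes unnecessary, because the increase of $\|Sx^k\|^2$ is bounded by the terms of a series already known to converge.

## 2. Preliminaries

The only tools we need are the weak sequential compactness of closed balls in $H$ and the identity

$$\|(1-\alpha)a+\alpha b\|^2=(1-\alpha)\|a\|^2+\alpha\|b\|^2-\alpha(1-\alpha)\|a-b\|^2,\qquad a,b\in H,\ \alpha\in\mathbb R. \tag{2.1}$$

Note also that $S=I-T$ is $2$-Lipschitzian.

**2.1. The cyclic coordinate-update algorithm.** For $1\le j\le m$, let $S_jx$ be the vector whose $j$th block is $(Sx)_j$ and whose other blocks are zero. Given $x^0\in H$ and stepsizes $\alpha_k\ge0$, the cyclic coordinate-update algorithm (CCA) of [2] is

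$$\begin{cases}x^{k,0}=x^k,\\ x^{k,j}=x^{k,j-1}-\alpha_kS_jx^{k,j-1},\quad j=1,\dots,m,\\ x^{k+1}=x^{k,m}.\end{cases} \tag{2.2}$$

We collect the blocks of $T$ evaluated during the $k$th cycle into one vector, and set

$$y^k:=\big((Tx^{k,0})_1,\dots,(Tx^{k,m-1})_m\big),\qquad d_k:=\|y^k-x^k\|.$$

Block $j$ changes only at the $j$th inner step, so it still equals $x^k_j$ when that step begins. Hence

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_ky^k,\qquad \|x^{k+1}-x^k\|=\alpha_kd_k. \tag{2.3}$$

Thus a cycle is the KM step (1.2) with $y^k$ in place of $Tx^k$.

## 3. A short proof of [5, Theorem 3.3]

We first bound the error made in this replacement.

**Lemma 3.1.** *For every $k\ge0$, $\ \|y^k-Tx^k\|\le\sqrt m\,\alpha_kd_k$.*

*Proof.* Each block of $x^{k,j-1}-x^k$ is either zero or the corresponding block of $x^{k+1}-x^k$. So $\|x^{k,j-1}-x^k\|\le\alpha_kd_k$, and

$$\|y^k-Tx^k\|^2=\sum_{j=1}^m\|(Tx^{k,j-1}-Tx^k)_j\|^2\le\sum_{j=1}^m\|x^{k,j-1}-x^k\|^2\le m\alpha_k^2d_k^2.\qquad\square$$

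**Theorem 3.2** (Peng and Xu [5])**.** *Let $H$ be a real Hilbert space of the form (1.3). Let $S=I-T$, where $T:H\to H$ is nonexpansive and $\operatorname{zer}(S)\ne\emptyset$. If the stepsizes $\alpha_k\ge0$ satisfy $(\alpha1)$ and $(\alpha2)$, then for every $x^0\in H$ the sequence $(x^k)$ generated by the CCA (2.2) converges weakly to a point of $\operatorname{zer}(S)$.*

*Proof.* By $(\alpha2)$, $\alpha_k\to0$. We may therefore discard finitely many cycles and assume that $\alpha_k+m\alpha_k^2\le\frac14$ for all $k$.

*Step 1: $\lim_k\|x^k-z\|$ exists for each $z\in\operatorname{zer}(S)$, and $\sum_k\alpha_kd_k^2<\infty$.*

Put $r_k=\|x^k-z\|$. Since $\|Tx^k-z\|\le r_k$, Lemma 3.1 and the Cauchy-Schwarz inequality give

$$\|y^k-z\|^2\le\big(r_k+\sqrt m\,\alpha_kd_k\big)^2\le(1+2m\alpha_k^2)\big(r_k^2+\tfrac12d_k^2\big).$$

By (2.3) and (2.1), it follows that

$$\begin{aligned}r_{k+1}^2&=(1-\alpha_k)r_k^2+\alpha_k\|y^k-z\|^2-\alpha_k(1-\alpha_k)d_k^2\\&\le(1+2m\alpha_k^3)r_k^2-\alpha_k\big(\tfrac12-\alpha_k-m\alpha_k^2\big)d_k^2\\&\le(1+2m\alpha_k^3)r_k^2-\tfrac14\alpha_kd_k^2.\end{aligned} \tag{3.1}$$

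By $(\alpha2)$, the products $p_k=\prod_{i\ge k}(1+2m\alpha_i^3)$ are finite and decrease to $1$. Multiplying (3.1) by $p_{k+1}\ge1$ yields

$$p_{k+1}r_{k+1}^2+\tfrac14\alpha_kd_k^2\le p_kr_k^2.$$

So $(p_kr_k^2)$ is nonincreasing, and hence $(r_k)$ converges. Summing over $k$ gives $\sum_k\alpha_kd_k^2\le4p_0r_0^2$.

*Step 2: $s_k:=\|Sx^k\|\to0$.*

Lemma 3.1 gives $s_k\le d_k+\sqrt m\,\alpha_kd_k\le2d_k$. Since $S$ is $2$-Lipschitzian, (2.3) gives

$$s_{k+1}^2\le(s_k+2\alpha_kd_k)^2\le s_k^2+9\alpha_kd_k^2, \tag{3.2}$$

where we used $s_k\le2d_k$ and $4\alpha_k\le1$. Summing (3.2) from any index $k$ onward, we obtain

$$\limsup_{n\to\infty}s_n^2\le4d_k^2+9\sum_{i\ge k}\alpha_id_i^2.$$

By Step 1 and $(\alpha1)$, the tail of the series tends to $0$ and $\liminf_kd_k=0$. Hence $s_n\to0$.

*Step 3: weak convergence.*

We finish with Opial's argument [4]. By Step 1, $(x^k)$ is bounded. If a subsequence $(x^{k_n})$ converges weakly to $u$, then for every $w\in H$,

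$$\|x^{k_n}-w\|^2-\|x^{k_n}-u\|^2=\|u-w\|^2+2\langle x^{k_n}-u,u-w\rangle\to\|u-w\|^2. \tag{3.3}$$

Take $w=Tu$. Since $\|x^k-Tu\|\le s_k+\|x^k-u\|$ and $s_k\to0$, the limit in (3.3) is at most $0$. Thus $Tu=u$.

If $v$ is any weak cluster point of $(x^k)$, then likewise $Tv=v$, so $\ell=\lim_k(\|x^k-v\|^2-\|x^k-u\|^2)$ exists by Step 1. By (3.3), $\ell=\|u-v\|^2$. Exchanging $u$ and $v$ gives $-\ell=\|u-v\|^2$, so $u=v$. The bounded sequence $(x^k)$ thus has a single weak cluster point $u\in\operatorname{zer}(S)$, and converges weakly to it. $\square$

**Corollary 3.3** ([5, Corollary 3.1])**.** *Let $H$ and $S$ be as in Theorem 3.2, and let $\alpha_k=k^{-\tau}$ for $k\ge1$, where $\frac13<\tau\le1$. Then the CCA (2.2) converges weakly to a point of $\operatorname{zer}(S)$.*

**Remark 3.4.** The proof uses only that each block is updated exactly once per cycle. It therefore applies when the order of the blocks changes from cycle to cycle, as is allowed in [2]. One takes $y^k_j$ to be the $j$th block of $T$ evaluated at the point from which block $j$ is updated.

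**Remark 3.5.** The order of the three steps is that of [2, 5]. Viewing the evaluations of one cycle as a single vector, and bounding its error through the length of the cycle, is familiar from cyclic methods for convex minimization and variational inequalities; see Beck and Tetruashvili [1] and Song and Diakonikolas [8]. Iterations of the form (2.3) are known as inexact KM iterations (see, e.g., [3]). The weights $p_k$ are the standard device behind the Robbins-Siegmund lemma [7].

The simplification here comes from using the single quantity $\alpha_kd_k^2$ both as the decrease in (3.1) and as the bound on the increase in (3.2). In [2, 5], the increments of $\|Sx^k\|^2$ are bounded only by a constant times $\alpha_k$. That bound is not summable, which is why those proofs need a separate lemma on sequences.
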